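\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\dep}{\mathsf{dep}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dn}{{\downarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\title{Dichotomies for Dependency Constrained Spanning Trees\\ over Hereditary Classes of Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem \texttt{G-DCST}, a digraph $D$ is given on the $m$ edges of a graph $G$, and one looks for a spanning tree in which each edge $e$ has between $\ell(e)$ and $u(e)$ of its in-neighbors. For the case where all in-neighbors are required, Viana, Camp\^elo, Sau, and Silva proved $\NP$-completeness on unions of oriented paths with at most three vertices, and gave a polynomial algorithm for oriented matchings. We extend this to a dichotomy over all hereditary classes of digraphs. When all in-neighbors are required, the problem is $\NP$-complete if the class contains arbitrarily large disjoint unions of copies of one weakly connected three-vertex digraph. On every other hereditary class, even the weighted problem is polynomial. The algorithm takes time $m^{\kappa}$ times a fixed polynomial, where $\kappa$ is the largest number of connected triples of $D$ with no directed path from one to another. Under the \textsf{SETH}, this exponent is optimal up to an additive constant. We also classify the hereditary classes when $\ell$ and $u$ are arbitrary. In this setting \texttt{G-DCST} has a randomized polynomial algorithm if the class has at most $N^{(1/2+o(1))N}$ labeled members on $N$ vertices, and is $\NP$-complete otherwise. Both $\NP$-completeness results hold when $G$ consists of triangles and pendant edges sharing one vertex.
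\end{abstract}

\section{Introduction}

Consider a graph $G$ with $n$ vertices and $m$ edges, and a digraph $D$ with vertex set $E(G)$. The in-neighbors of $e$ in $D$ are its \emph{dependencies}, and they form the set $\dep(e)$. Given bounds $\ell,u:E(G)\to\mathbb N$, the problem \texttt{G-DCST} asks for a spanning tree $T$ such that
\[
\ell(e)\le|\dep(e)\cap T|\le u(e)\qquad\text{for every }e\in T.
\]
Its minimum weight version is \texttt{G-DCMST}. The \emph{all-dependency} cases, in which $\ell(e)=u(e)=|\dep(e)|$ for every $e$, are denoted by \texttt{A-DCST} and \texttt{A-DCMST}.

The general model is due to Viana, Camp\^elo, Sau, and Silva~\cite{VCSS}, who showed that it captures conflict, forcing, and degree constraints. Their main hardness result~\cite[Theorems 1--3]{VCSS} states that \texttt{A-DCST} is $\NP$-complete when $D$ is a union of out-stars, of directed paths, or of in-stars, each with at most three vertices. It holds on outerplanar chordal graphs of diameter two, and excludes time $2^{o(n+m)}$ under the \textsf{ETH}. They also solve \texttt{A-DCST} in polynomial time when $D$ is an oriented matching. These results do not say where the border of tractability lies once $D$ may be dense or have large components.

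\paragraph{Our contribution.}
We find this border for every hereditary class $\cD$ of digraphs, both in the all-dependency case and for arbitrary bounds. A \emph{triad} of $D$ is a set of three vertices that induces a weakly connected subdigraph. Let $\kappa(D)$ be the largest number of disjoint triads such that no directed path of $D$ leads from one of them to another. Call $\cD$ \emph{slow} if it has at most $N^{(1/2+o(1))N}$ members with vertex set $\{1,\dots,N\}$. Our hardness results are the following.

\begin{enumerate}[(i)]
\item\label{N1} \texttt{A-DCST} is $\NP$-complete on every hereditary class on which $\kappa$ is unbounded. These are the hereditary classes that contain arbitrarily large disjoint unions of copies of one weakly connected three-vertex digraph.
\item\label{N2} \texttt{G-DCST} is $\NP$-complete on every hereditary class that is not slow.
\item\label{N3} Under the \textsf{SETH}, for all $k\ge2$ and $\varepsilon>0$, no algorithm solves \texttt{A-DCST} in time $O(m^{k-\varepsilon})$ on the instances with $\kappa(D)\le k$.
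\end{enumerate}

In \ref{N1} and \ref{N2}, the graph $G$ consists of triangles and pendant edges sharing a vertex, and time $2^{o(n+m)}$ is excluded under the \textsf{ETH}. Such graphs are outerplanar and chordal and have diameter at most two, so \ref{N1} contains Theorems 1--3 of~\cite{VCSS}. Two algorithms cover all the remaining hereditary classes.

\begin{enumerate}[(a)]
\item\label{P1} Every instance $I$ of \texttt{A-DCMST} can be solved deterministically in time $m^{\kappa(D)}\cdot|I|^{O(1)}$.
\item\label{P2} On every slow hereditary class, \texttt{G-DCST} has a randomized polynomial algorithm with one-sided error.
\end{enumerate}

Thus \ref{N1} and \ref{P1} form one dichotomy, and \ref{N2} and \ref{P2} form another. Results \ref{N3} and \ref{P1} determine the exponent up to an additive constant, assuming the \textsf{SETH}. Oriented matchings have $\kappa=0$, so the simplest case of \ref{P1} answers Question~3 of~\cite{VCSS}. We also show that a deterministic version of \ref{P2} would put \textsc{Exact Matching} on general graphs in $\mathsf P$.

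\paragraph{Related work.}
We group earlier results by the way they relate to ours.

\paragraph{\it Constrained spanning trees:}
Viana and Camp\^elo~\cite{VC} introduced \texttt{A-DCST} and proved it $\NP$-complete for unions of arborescences of height two. For conflict constraints, Darmann et al.~\cite{DPSW} showed that matchings are easy and unions of three-vertex paths are hard, and Zhang et al.~\cite{ZKP} found further polynomial cases. Fleiner, Frank, and Iwata~\cite{FFI} solved an ordered variant of matroid parity, close to the unweighted oriented matching case, by matroid intersection.

\paragraph{\it Algorithmic tools:}
Our algorithms call the linear matroid parity algorithms of Iwata and Kobayashi~\cite{IK} and of Camerini, Galbiati, and Maffioli~\cite{CGM}. The plan of covering all solutions by polynomially many simple subproblems has precedents for independent sets in graphs that exclude many disjoint copies of a small graph~\cite{BY,BM}.

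\paragraph{\it Reductions:}
Using a ternary relation to copy a truth value, in a problem where each variable has only two occurrences, is an idea of Feder~\cite{Fe}. Splitting the variables into $k$ groups is the usual route to \textsf{SETH} lower bounds of the form \ref{N3}; see~\cite{PW}.

\paragraph{\it Speeds of hereditary classes:}
The gap between the growth rates $N^{(1/2+o(1))N}$ and $N^{(2/3+o(1))N}$, and the structure of the classes below it, were established by Balogh, Bollob\'as, and Weinreich~\cite{BBW} for graphs and by Laskowski and Terry~\cite{LT} for relational structures. Lemmas~\ref{lem:regular} and~\ref{lem:pattern} are a version of these results, which we prove directly in the algorithmic form that we need. Our contribution here is that this gap is the complexity border of \texttt{G-DCST}.

\paragraph{Organization.}
Section~\ref{sec:defs} fixes the notation. Section~\ref{sec:hard} contains the reductions and Section~\ref{sec:pos} the algorithms. They are combined in Section~\ref{sec:dich}, and Section~\ref{sec:concl} lists open questions.

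\section{Definitions and notation}\label{sec:defs}

\paragraph{Graphs.}
We write $[k]=\{1,\dots,k\}$. Input graphs are simple, and a spanning tree is identified with its edge set. For a set $T$ of edges, we put $T(e)=1$ and call $e$ \emph{kept} if $e\in T$. Otherwise $T(e)=0$ and $e$ is \emph{dropped}. A \emph{flower} is a union of cycles and pendant edges that share one vertex and are otherwise disjoint. Its spanning trees are obtained by dropping exactly one edge of each cycle. A \emph{windmill} is a flower whose cycles are triangles.

\paragraph{Digraphs.}
Digraphs have no loops or parallel arcs, but may have opposite arcs. We put $a(x,y)=1$ if $(x,y)$ is an arc, and $a(x,y)=0$ otherwise. The disjoint union of $k$ copies of $H$ is $kH$. A class $\cD$ is \emph{hereditary} if it is closed under isomorphism and induced subdigraphs. The set of its members with vertex set $[N]$ is $\cD_N$.

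Write $f\preceq e$ if $D$ has a directed path, possibly of length zero, from $f$ to $e$. Let $\dn X=\{f: f\preceq e\text{ for some }e\in X\}$ and $\dn e=\dn\{e\}$. A set $X$ is \emph{closed} if $\dn X=X$. Two sets are \emph{unrelated} if no element of one is $\preceq$-comparable with an element of the other. Hence $\kappa(D)$ is the largest number of pairwise unrelated triads.

A vertex $v\notin\{x,x'\}$ \emph{separates} $x$ from $x'$ if $(a(x,v),a(v,x))\ne(a(x',v),a(v,x'))$. A \emph{ladder of length $L$} is a sequence of triples $(x_i,y_i,z_i)$, $i\in[L]$, on $3L$ distinct vertices, such that both $y_i$ and $z_i$ separate $x_i$ from $x_j$ whenever $i<j$.

\paragraph{Definition of the problems.}
A spanning tree is \emph{feasible} if it satisfies the bounds. As in~\cite[Section~2]{VCSS}, the bounds apply only to the edges of the tree. The feasible trees of \texttt{A-DCST} are therefore the closed spanning trees. A problem \emph{on $\cD$} is its restriction to the instances with $D\in\cD$. Weights are rational numbers in binary unless stated otherwise.

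\paragraph{Complexity hypotheses.}
In a \emph{$(3,2,2)$-formula}, each clause has between one and three literals, and each literal occurs at most twice. Satisfiability of such a formula $\phi$ is $\NP$-complete, and under the Exponential Time Hypothesis (\textsf{ETH}) it cannot be decided in time $2^{o(|\phi|)}$~\cite{IPZ,To}. The Strong Exponential Time Hypothesis (\textsf{SETH})~\cite{IP} implies that, for every $\varepsilon>0$, satisfiability of CNF formulas $\phi$ with $\nu$ variables cannot be decided in time $2^{(1-\varepsilon)\nu}|\phi|^{O(1)}$.

\paragraph{Matroid parity.}
A \emph{line} is a pair of vectors in $\mathbb F^d$, where $\mathbb F$ is a field and $d$ is even. Given a list of weighted lines, a \emph{parity base} is a set of $d/2$ lines whose $d$ vectors form a basis. Its weight is the total weight of its lines. We use two known algorithms.

\begin{theorem}[Iwata and Kobayashi~\cite{IK}]\label{thm:IK}
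Over $\mathrm{GF}(2)$, one can find a parity base of minimum weight, or decide that none exists, in deterministic polynomial time.
\end{theorem}

\begin{theorem}[Camerini, Galbiati, and Maffioli~\cite{CGM}]\label{thm:CGM}
Over $\mathbb Q$, with nonnegative integer weights in unary, a randomized polynomial algorithm decides whether some parity base has exactly a given weight. It rejects every no-instance and accepts every yes-instance with probability at least $1/2$.
\end{theorem}

\section{Hardness results}\label{sec:hard}

We begin with a reduction that uses very little about the constraints, and apply it to the all-dependency case. Section~\ref{sec:hardG} transfers it to arbitrary bounds, and Section~\ref{sec:seth} deals with the exponent.

\subsection{All-dependency constraints}\label{sec:hardA}

A \emph{wire} is a relation $W\subseteq\{0,1\}^2$ that contains $00$ and $11$ but not $01$. A relation $R\subseteq\{0,1\}^3$ is a \emph{gate} if it contains a tuple $\sigma$ and the complement of $\sigma$, and $\sigma$ is its only tuple with first coordinate $\sigma_1$.

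An \emph{$(R,W)$-system} is a flower together with pairwise disjoint ordered triples and ordered pairs of its edges. A \emph{solution} is a spanning tree whose values lie in $R$ on every triple and in $W$ on every pair. Thus dropping the first edge of a pair forces dropping the second, and a pair is satisfied whenever its edges have equal values.

We need two small gadgets. To \emph{pin} a new edge $e$, add a pendant edge $f$ and the pair $(e,f)$. This forces $e$ to be kept. A \emph{switch} on two edges is a triangle formed by them and a new pinned edge. It requires exactly one of the two edges to be kept, and allows either choice.

\begin{lemma}\label{lem:system}
Fix a gate $R$ and a wire $W$. From a $(3,2,2)$-formula $\phi$ one can build in polynomial time an $(R,W)$-system, on a windmill with $O(|\phi|)$ edges, that has a solution if and only if $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
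We first build a \emph{splitter}. It has three terminal edges $p_1,p_2,p_3$, which will be placed in triangles later. Start with a triple $(g_1,g_2,g_3)$. For each $j$ with $\sigma_j=0$, let $p_j=g_j$. For each $j$ with $\sigma_j=1$, create edges $h_j$ and $p_j$ and a switch on $g_j,h_j$; then add the pair $(p_1,h_1)$ if $j=1$, and the pair $(h_j,p_j)$ if $j\ne1$.

If $p_1$ is dropped in a solution, then $g_1$ has value $\sigma_1$. The triple then has value $\sigma$, and so $p_2$ and $p_3$ are dropped. Moreover, the splitter can be satisfied with all terminals dropped, by giving the triple the value $\sigma$ and dropping every $h_j$. Complementing the values of the edges $g_j,h_j,p_j$ satisfies it with all terminals kept.

The system is built as follows.
\begin{itemize}
\item For each literal $\lambda$, take a splitter with terminals $p_1^\lambda,p_2^\lambda,p_3^\lambda$. For each variable $x$, add a switch on $p_1^x,p_1^{\bar x}$.
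\item For each clause $C$, add a triangle with a new edge $s_{C,\lambda}$ for each $\lambda\in C$, completed by pinned edges if necessary.
\item Assign to each occurrence $(C,\lambda)$ its own terminal $o_{C,\lambda}\in\{p_2^\lambda,p_3^\lambda\}$. Add an edge $t_{C,\lambda}$, the pair $(s_{C,\lambda},t_{C,\lambda})$, and a triangle formed by $t_{C,\lambda}$, $o_{C,\lambda}$, and a new unconstrained edge.
\item Put each unused terminal in a triangle with two new unconstrained edges.
\end{itemize}

Given a solution, declare $\lambda$ true when $p_1^\lambda$ is kept. The switches make this a truth assignment. In each clause $C$ some $s_{C,\lambda}$ is dropped. Then $t_{C,\lambda}$ is dropped, so $o_{C,\lambda}$ is kept, and so is $p_1^\lambda$. Hence $C$ is satisfied.

Conversely, take a satisfying assignment, and give all three terminals of each literal its truth value. In each clause $C$ choose one true literal $\lambda$, and drop $s_{C,\lambda}$ and $t_{C,\lambda}$. Keep all other edges of these two kinds. At most one of $t_{C,\lambda}$ and $o_{C,\lambda}$ is dropped for each occurrence. The unconstrained edges can therefore be chosen so that every triangle loses exactly one edge.
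\end{proof}

\begin{lemma}\label{lem:gate}
The vertices of a weakly connected three-vertex digraph $H$ can be ordered so that the characteristic vectors of its closed sets form a gate.
\end{lemma}

\begin{proof}
The digraph $H$ contains a spanning out-star, in-star, or directed path. So some vertex reaches both others, or is reached by both others, and we put it first. Take $\sigma=000$ in the first case and $\sigma=111$ in the second. Both $\emptyset$ and $V(H)$ are closed, so the conditions of a gate hold.
\end{proof}

\begin{theorem}\label{thm:hardA}
Let $H$ be a weakly connected three-vertex digraph, and let $\cD$ be a hereditary class containing $kH$ for every $k$. Then \texttt{A-DCST} on $\cD$ is $\NP$-complete and, under the \textsf{ETH}, has no $2^{o(n+m)}$ algorithm. Both statements hold when $G$ is a windmill.
\end{theorem}

\begin{proof}
Membership in $\NP$ is clear. Let $R$ be the gate of Lemma~\ref{lem:gate}. Choose an arc $(s,t)$ of $H$. The closed sets of $H[\{s,t\}]$ form a wire $W$. Apply Lemma~\ref{lem:system}, and let $D$ consist of a copy of $H$ on each triple, a copy of $H[\{s,t\}]$ on each pair, and isolated vertices on the other edges. The closed spanning trees are exactly the solutions of the system. Since $D$ is an induced subdigraph of $mH$, it belongs to $\cD$. Finally, $n+m=O(|\phi|)$.
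\end{proof}

\subsection{Arbitrary bounds}\label{sec:hardG}

With arbitrary bounds, hardness no longer requires nonadjacent triads. Long ladders suffice, whatever the other arcs are. We first make a ladder homogeneous.

\begin{lemma}\label{lem:regular}
Let $\cD$ be a hereditary class whose members contain ladders of unbounded length. There are matrices $\alpha,\beta,\gamma\in\{0,1\}^{3\times3}$ with
\begin{equation}\label{eq:ladder}
(\gamma_{1q},\gamma_{q1})\ne(\beta_{1q},\alpha_{q1})\qquad\text{for }q\in\{2,3\}
\end{equation}
such that, for every $L$, the class $\cD$ contains the digraph $D_L$ on $[L]\times[3]$ defined on distinct vertices by
\[
a\bigl((i,p),(j,q)\bigr)=
\begin{cases}
\alpha_{pq}&\text{if }i<j,\\
\beta_{pq}&\text{if }i>j,\\
\gamma_{pq}&\text{if }i=j.
\end{cases}
\]
Moreover, $|\cD_{3L}|\ge(L!)^2$ for every $L$, so $\cD$ is not slow.
\end{lemma}

\begin{proof}
Color each pair $i<j$ of indices of a ladder by the arcs on the ordered tuple $(x_i,y_i,z_i,x_j,y_j,z_j)$. There are finitely many colors. By Ramsey's theorem, one color occurs on arbitrarily long monochromatic subsequences of ladders. This color defines $\alpha,\beta,\gamma$, and heredity gives $D_L\in\cD$. Condition~\eqref{eq:ladder} restates the definition of a ladder.

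By~\eqref{eq:ladder}, the vertex $(j,1)$ separates $(i,q)$ from $(j,q)$ whenever $i<j$ and $q\in\{2,3\}$. So the vertices of $[L]\times\{q\}$ are told apart by their arcs to and from $[L]\times\{1\}$. Give $(i,1)$ the label $i$. Distribute the next $L$ labels over $[L]\times\{2\}$, and the last $L$ over $[L]\times\{3\}$. The $(L!)^2$ choices give distinct labeled digraphs. For $N=3L$ this number is $N^{(2/3-o(1))N}$.
\end{proof}

In $D_L$, a vertex may depend on a large part of the instance. To cancel these distant dependencies, we give each edge a pendant reference edge with almost the same in-neighbors, and fix the number of dependencies that the reference has in the tree.

\begin{theorem}\label{thm:hardG}
Let $\cD$ be a hereditary class whose members contain ladders of unbounded length. Then \texttt{G-DCST} on $\cD$ is $\NP$-complete and, under the \textsf{ETH}, has no $2^{o(n+m)}$ algorithm. Both statements hold when $G$ is a windmill.
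\end{theorem}

\begin{proof}
Membership in $\NP$ is clear. Take $\alpha,\beta,\gamma$ from Lemma~\ref{lem:regular}, and call $i$ the \emph{row} and $p$ the \emph{column} of $(i,p)$. Placing the edges of a graph at distinct vertices of $D_L$ defines a dependency digraph in $\cD$.

\medskip\noindent\emph{Choosing a gate and a wire.}
A \emph{unit} of a system is a triple, a pair, or a single edge that lies in no triple or pair. Each unit $U$ will be placed in at most three consecutive rows. For distinct $f,e\in U$ placed in columns $p$ and $q$, respectively, put
\[
\delta(f,e)=a(f,e)-\beta_{pq}.
\]
An edge $e\in U$ may receive one \emph{demand} $\tau\in\{0,1\}^{U\setminus\{e\}}$. A tree $T$ \emph{meets} this demand if $e\notin T$ or
\[
\sum_{f\in U\setminus\{e\}}\delta(f,e)\,T(f)=\sum_{f\in U\setminus\{e\}}\delta(f,e)\,\tau(f).
\]
We choose placements and demands so that meeting the demands is a gate on triples and a wire on pairs. Single edges go in column~1 and receive no demand.

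Suppose first that $\alpha_{pq}\ne\beta_{pq}$ for some $p,q$, possibly equal. For a triple $(e,f,g)$, place $f$ and $g$ in column $p$ of two consecutive rows, and $e$ in column $q$ of the next row. Then $\delta(f,e)=\delta(g,e)\ne0$. Give $e$ the demand $11$. It says that keeping $e$ forces keeping $f$ and $g$, which is a gate with $\sigma=111$. For a pair $(f,e)$, place $f$ in column $p$ and $e$ in column $q$ of the next row, and give $e$ the demand $1$. This yields the wire $\{00,10,11\}$.

Suppose now that $\alpha=\beta$. Let $H$ be the digraph on $[3]$ with an arc $(p,q)$, $p\neq q$, whenever $\gamma_{pq}\ne\beta_{pq}$. By~\eqref{eq:ladder}, it is weakly connected. We place each unit in a single row, so that $\delta$ is nonzero exactly on the arcs of $H$. A pair $(f,e)$ is placed along an arc of $H$, and $e$ receives the demand $1$. This yields the same wire. For triples there are two cases.
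\begin{itemize}
\item If $H$ has a vertex of in-degree two, place the first edge $e$ of the triple there. Both coefficients $\delta(\cdot,e)$ are nonzero, so a unique vector $\tau$ maximizes $\sum_f\delta(f,e)\tau(f)$. Giving $e$ this demand yields a gate with $\sigma=(1,\tau)$.
\item Otherwise, give every edge of the triple the demand $11$. These demands are met exactly by the closed sets of $H$, which form a gate in the order given by Lemma~\ref{lem:gate}.
\end{itemize}

\noindent\emph{Construction.}
Apply Lemma~\ref{lem:system} to a formula $\phi$ with this gate and wire. We obtain a windmill $G$ that has a spanning tree meeting all demands if and only if $\phi$ is satisfiable. Extend $G$ to a windmill $G'$ by adding, for each $e\in E(G)$:
\begin{itemize}
\item a pendant edge $e^*$, called a \emph{reference};
\item a triangle formed by a \emph{balancing edge} $e'$ and two \emph{fillers}.
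\end{itemize}
Each unit $U$ receives its own interval of rows. This interval holds first the references of the edges of $U$, then $U$ placed as above, and then the balancing edges of the edges of $U$. The edges $e^*$ and $e'$ lie in the column of $e$. All fillers come after the last interval, in column~1. Every new edge has a row to itself. This defines $D\in\cD$.

For $X\subseteq E(G')$ write $d_X(e)=|\dep(e)\cap X|$. Call $X$ \emph{balanced} if it has $|V(G')|-1$ edges, contains all references, and contains exactly one of $e,e'$ for every $e\in E(G)$. Every spanning tree of $G$ extends to a balanced spanning tree of $G'$: keep $e'$ exactly when $e$ is dropped, and in that case drop one of its fillers.

All balanced sets contain the same number of fillers. Fix a reference $e^*$. Either all fillers are dependencies of $e^*$, or none is. For each $f\in E(G)$, the edges $f$ and $f'$ lie in the same column and on the same side of the row of $e^*$. So both or neither are dependencies of $e^*$. It follows that $d_X(e^*)$ has the same value $h_e$ for all balanced sets $X$. We compute it from any one of them, and set $\ell(e^*)=u(e^*)=h_e$.

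Now let $e$ belong to the unit $U$. Every edge outside the interval of $U$, and every balancing edge, is a dependency of both $e$ and $e^*$ or of neither. Hence there is a computable integer $c_e$ such that, for every $X$ containing $e$ and all references,
\begin{equation}\label{eq:cancel}
d_X(e)=d_X(e^*)+c_e+\sum_{f\in U\setminus\{e\}}\delta(f,e)\,X(f).
\end{equation}
Namely, $c_e$ is the sum of $a(f,e)-a(f,e^*)$ over $f=e$ and the references $f$ in the interval of $U$. If $e$ has the demand $\tau$, set
\[
\ell(e)=u(e)=h_e+c_e+\sum_{f\in U\setminus\{e\}}\delta(f,e)\,\tau(f).
\]
This value lies between $0$ and $|\dep(e)|$. Indeed, exchanging edges with their balancing edges gives a balanced set $X$ that contains $e$ and agrees with $\tau$, and the value equals $d_X(e)$. All remaining edges receive the trivial bounds $0$ and $|\dep(e)|$.

\medskip\noindent\emph{Correctness.}
A feasible tree $T'$ of $G'$ contains every reference, so $d_{T'}(e^*)=h_e$ for all $e$. By~\eqref{eq:cancel}, the spanning tree $T'\cap E(G)$ of $G$ meets all demands. Conversely, if a spanning tree of $G$ meets all demands, then its balanced extension satisfies the bounds of the references, and by~\eqref{eq:cancel} it satisfies the other bounds as well. Since $|E(G')|=5|E(G)|=O(|\phi|)$, both claims follow.
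\end{proof}

\subsection{A lower bound on the exponent}\label{sec:seth}

We now prove result~\ref{N3}. A directed path contributes at most one to $\kappa$, but its closed sets can encode the assignments of a whole group of variables.

\begin{theorem}\label{thm:seth}
Let $k\ge2$ and $\varepsilon>0$. Under the \textsf{SETH}, \texttt{A-DCST} cannot be solved in time $O(m^{k-\varepsilon})$ on instances with $\kappa(D)\le k$. This holds even if $G$ is a flower and $D$ is a disjoint union of directed paths, at most $k$ of which have more than two vertices.
\end{theorem}

\begin{proof}
Let $\phi$ be a CNF formula with $\nu$ variables and no empty clause. Split the variables into $k$ groups of size at most $\lceil\nu/k\rceil$, and number the assignments of each group. A \emph{witness} is a triple $\omega=(i,j,C)$ such that the $j$-th assignment of group $i$ satisfies a literal of the clause $C$. We call $j$ its \emph{index}.

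We use pairs, pinned edges, and switches as in Section~\ref{sec:hardA}. Each pair $(s,t)$ is now a single arc $(s,t)$ of $D$.
\begin{itemize}
\item For each witness $\omega$, create edges $e_\omega,f_\omega,g_\omega,h_\omega,s_\omega,t_\omega$. Add a switch on $f_\omega,g_\omega$ and the pairs $(g_\omega,h_\omega)$ and $(s_\omega,t_\omega)$. Add a $4$-cycle formed by $e_\omega,h_\omega,t_\omega$ and a new unconstrained edge.
\item For each clause, add a cycle formed by two pinned edges and the edges $s_\omega$ of its witnesses.
\item For each group, add to $D$ a directed path through the edges $e_\omega$ and $f_\omega$ of its witnesses. The path visits them by increasing index, and within one index it visits all $e_\omega$ before all $f_\omega$.
\end{itemize}
The digraph has the stated form, so $\kappa(D)\le k$. A set is closed exactly when it meets each path of $D$ in an initial segment.

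Let $T$ be a closed spanning tree. Each clause has a witness $\omega$ with $s_\omega$ dropped, which we call \emph{selected}. For such a witness $t_\omega$ is dropped, so $e_\omega$ and $h_\omega$ are kept. Then $g_\omega$ is kept and $f_\omega$ is dropped. Suppose that selected witnesses $\omega,\omega'$ of one group had indices $j<j'$. The dropped edge $f_\omega$ would precede the kept edge $e_{\omega'}$, which is impossible. So the selected witnesses use at most one assignment of each group, and $\phi$ is satisfiable.

Conversely, let the assignments numbered $j_1,\dots,j_k$ satisfy $\phi$. For $\omega=(i,j,C)$, keep $e_\omega$ exactly when $j\le j_i$, keep $f_\omega$ exactly when $j<j_i$, and keep $g_\omega,h_\omega$ exactly when $j\ge j_i$. For each clause choose one witness $\omega=(i,j_i,C)$ and drop $s_\omega,t_\omega$. Keep these two edges for all other witnesses. In each $4$-cycle, $e_\omega$ is dropped only if $j>j_i$, $h_\omega$ only if $j<j_i$, and $t_\omega$ only if $j=j_i$. So the unconstrained edges can be chosen to complete a closed spanning tree.

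We have $m=O(2^{\nu/k}|\phi|)$, and the construction takes time $2^{\nu/k}|\phi|^{O(1)}$. We may assume $\varepsilon\le1$. An $O(m^{k-\varepsilon})$ algorithm would then decide $\phi$ in time $2^{(1-\varepsilon/k)\nu}|\phi|^{O(1)}$.
\end{proof}

\section{Positive results}\label{sec:pos}

Both algorithms reduce to instances whose constraints involve disjoint pairs of edges, so we treat these first.

\subsection{Constraints on disjoint pairs}

Let the edges of a multigraph $G$ be partitioned into \emph{cells} $P_1,\dots,P_s$ of size at most two. Suppose that each cell comes with a list of \emph{allowed} subsets, which includes $\emptyset$. A spanning tree is \emph{admissible} if it meets every cell in an allowed subset.

\begin{lemma}\label{lem:cells}
Let $\mathbb F$ be $\mathrm{GF}(2)$ or $\mathbb Q$. Given the data above and edge weights, one can build in polynomial time a list of weighted lines over $\mathbb F$ with the following property. Every admissible tree yields a parity base of the same weight, and every parity base yields, in polynomial time, an admissible tree of the same weight.
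\end{lemma}

\begin{proof}
Let $r=|V(G)|-1$. Let $b_e\in\mathbb F^r$ be the signed incidence vector of $e$ with the coordinate of one fixed vertex removed; for a loop, $b_e=0$. A set of edges is a spanning tree exactly when its vectors form a basis. Choose $h\in\{s,s+1\}$ with $r+h$ even, and add $h$ coordinates with unit vectors $d_1,\dots,d_h$. Create:
\begin{itemize}
\item a line $(b_e,b_f)$ of weight $w(e)+w(f)$ for each allowed two-element set $\{e,f\}$;
\item a line $(b_e,d_i)$ of weight $w(e)$ for each allowed singleton $\{e\}\subseteq P_i$;
\item a line $(d_i,d_j)$ of weight zero for all $i<j$.
\end{itemize}
Two lines from the same cell share a vector, so a parity base uses at most one line of each cell. Its vectors $b_e$ form a basis of $\mathbb F^r$, and hence give an admissible tree.

Conversely, take the lines of the nonempty intersections of an admissible tree with the cells. The number of singletons among these intersections has the parity of $r$, and so of $h$. Thus an even number of vectors $d_i$ is unused, and we cover them by lines of weight zero.
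\end{proof}

\subsection{All-dependency constraints}

A \emph{box} of $D$ is a pair $(S,F)$ of disjoint vertex sets such that every weak component of $D[F]$ has at most two vertices, and $S\cup Z$ is closed in $D$ for every $Z\subseteq F$ that is closed in $D[F]$. We say that the box \emph{covers} these sets $S\cup Z$. A digraph with small $\kappa$ may have exponentially many closed sets, but few boxes cover them all.

\begin{lemma}\label{lem:boxes}
Let $D$ have $m\geq 1$ vertices, and let $k=\kappa(D)$. In time $m^{k+O(1)}$, and without knowing $k$, one can list at most $4m^k$ boxes that together cover all closed sets of $D$.
\end{lemma}

\begin{proof}
For a vertex set $X$ and $x\in X$, let $P_x=\dn X\setminus\dn(X\setminus\{x\})$. Call $X$ \emph{irredundant} if $|P_x|\ge3$ for every $x\in X$.

Every directed path from a vertex of $P_x$ to $x$ stays in $P_x$. So $D[P_x]$ is weakly connected, and it contains a triad when $|P_x|\ge3$. If $f\preceq g$ and $g\in P_y$, then $f\preceq y$, so $f\notin P_x$ for $x\ne y$. The sets $P_x$ are therefore pairwise unrelated, and an irredundant set has at most $k$ elements. Subsets of irredundant sets are irredundant, so we can list all of them by adding one element at a time.

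Fix an irredundant set $X$, and put
\[
A=\dn X,\qquad \rho(e)=\dn e\setminus A,\qquad B=\{e\notin A:|\rho(e)|\le2\}.
\]
Every dependency of a vertex of $B$ lies in $A\cup B$. Let $C$ be the set of vertices of $B$ with at least two out-neighbors in $B$.

We claim that $|C|\le k$. For $p\in C$, choose two out-neighbors $e,e'\in B$, and consider the triad $Q_p=\{p,e,e'\}$. We have $\rho(e)=\{p,e\}$ and $\rho(e')=\{p,e'\}$. Both sets contain $\rho(p)$, so $\rho(p)=\{p\}$. If a vertex of $Q_{p'}$ reaches some $g\in Q_p$, then $p'\in\rho(g)\subseteq Q_p$. As $|\rho(p')|=1$, this gives $p'=p$. Hence these triads are pairwise unrelated, which proves the claim.

For each $Y\subseteq C$, let $F_Y$ be the set of vertices of $B\setminus C$ with no dependency in $C\setminus Y$. We output $(A\cup Y,F_Y)$, and check that it is a box.

A triad in $F_Y$ would contain a spanning in-star, directed path, or out-star. The first two contradict $|\rho(e)|\le2$, and the center of an out-star would lie in $C$. So the components of $D[F_Y]$ have at most two vertices. Next, all dependencies of vertices of $A\cup Y$ lie in $A$. Let $f\notin A$ be a dependency of some $e\in F_Y$, so that $f\in B$. If $f\in C$, then $f\in Y$ by the definition of $F_Y$. If $f\notin C$, then $f\in F_Y$, since a dependency $p\in C\setminus Y$ of $f$ would give three distinct elements $p,f,e$ of $\rho(e)$. Thus $A\cup Y\cup Z$ is closed whenever $Z$ is closed in $D[F_Y]$.

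Now let $T$ be any closed set. Choose $X\subseteq T$ maximizing
\[
2\,|\dn X|-5\,|X|.
\]
Removing an element does not increase this quantity, so $X$ is irredundant. Adding an element does not increase it either, so $|\rho(e)|\le2$ for every $e\in T\setminus A$. Hence $A\subseteq T\subseteq A\cup B$. Let $Y=T\cap C$. No vertex of $T$ has a dependency in $C\setminus Y$, so $T=A\cup Y\cup(T\cap F_Y)$. Since $T\cap F_Y$ is closed in $D[F_Y]$, the set $T$ is covered.

Finally, $3k\le m$ implies $\binom m{j-1}\le\frac12\binom mj$ for $j\in[k]$. The number of boxes is therefore at most
\[
2^k\sum_{j=0}^k\binom mj\le2^{k+1}\binom mk\le\frac{2^{k+1}}{k!}\,m^k\le4m^k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:algA}
Every instance $I$ of \texttt{A-DCMST} can be solved deterministically in time $m^{\kappa(D)}\cdot|I|^{O(1)}$, where the hidden constant is absolute.
\end{theorem}

\begin{proof}
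Consider each box $(S,F)$ given by Lemma~\ref{lem:boxes}. Discard it if $S$ contains a cycle of $G$. Otherwise, contract $S$ and delete the edges outside $S\cup F$. Take the weak components of $D[F]$ as cells, and allow their closed subsets. A set $Z$ is an admissible tree of this multigraph exactly when $S\cup Z$ is a spanning tree of $G$ covered by the box. Lemma~\ref{lem:cells} and Theorem~\ref{thm:IK} find a lightest such tree, if there is one, in polynomial time. We return the lightest tree over all boxes. This is correct because the covered sets are exactly the closed sets.
\end{proof}

\subsection{Arbitrary bounds}

A \emph{$c$-pattern} of $D$ consists of a coloring $\chi:V(D)\to[c]$, a function $\Phi:[c]^2\to\{0,1\}$, and a partition of $V(D)$ into cells of size at most two, such that
\[
a(x,y)=\Phi(\chi(x),\chi(y))\qquad\text{whenever $x$ and $y$ lie in different cells.}
\]

\begin{lemma}\label{lem:pattern}
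For every $L$ there are a constant $c$ and a polynomial algorithm that finds a $c$-pattern of any digraph with no ladder of length $L$.
\end{lemma}

\begin{proof}
Put $M=70^L$, $K=6L+2$, and $\Delta=6KM$.

\medskip\noindent\emph{Step 1: grouping similar vertices.}
Call two vertices \emph{far} if at least $3L$ vertices separate them. Suppose that $X_1$ is a set of $M$ pairwise far vertices. We construct a ladder of length $L$. At stage $i\in[L]$ we have a set $X_i\subseteq X_1$ of size at least $70^{L+1-i}$, disjoint from the earlier triples.

Choose distinct $x,x'\in X_i$. Choose also three vertices $v_1,v_2,v_3$ that separate them and lie in no earlier triple. Split $X_i\setminus\{x,x',v_1,v_2,v_3\}$ into at most $64$ classes according to the arcs to and from $v_1,v_2,v_3$, and let $X_{i+1}$ be a largest class. Then $|X_{i+1}|\ge(|X_i|-5)/64\ge70^{L-i}$. Each $v_j$ separates one of $x,x'$ from every vertex of $X_{i+1}$. So two of them do this for the same vertex of $\{x,x'\}$. Call that vertex $x_i$, and call the two separating vertices $y_i,z_i$. Since $x_j\in X_{i+1}$ for $j>i$, these triples form a ladder, a contradiction.

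Hence a maximal set of pairwise far vertices, which we find greedily, has fewer than $M$ elements. Assign every other vertex to an element from which it is not far. This partitions $V(D)$ into fewer than $M$ parts. In the adjacency matrix, the row of a vertex differs from the row of its assigned element in at most $3L+1$ positions. So two rows from the same part differ in at most $K$ positions. The same holds for columns.

\medskip\noindent\emph{Step 2: large parts are almost homogeneous.}
Call a part \emph{large} if it has at least $6K$ vertices. Let $U,U'$ be large parts, possibly equal, and consider the submatrix with rows $U$ and columns $U'$.

Suppose that some row has at least $2K$ zeros and at least $2K$ ones. Form $2K$ disjoint pairs of columns, each with a zero and a one in this row. Every row then has different entries on at least $K$ of these pairs. Each pair of columns differs in at most $K$ rows. Hence $K|U|\le2K^2$, which is false.

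So the first row has fewer than $2K$ entries different from some value $b$, and every row has fewer than $3K$ such entries. Symmetrically, there is a value $b'$ such that every column has fewer than $3K$ entries different from $b'$. If $b\ne b'$, counting all entries gives $|U||U'|<3K(|U|+|U'|)$, which is impossible for large parts. Thus $b=b'$, and we set $\Phi(U,U')=b$. If $U$ or $U'$ is not large, we set $\Phi(U,U')=0$.

Let $\Gamma$ be the graph that joins distinct vertices $x\in U$ and $y\in U'$ when $a(x,y)\ne\Phi(U,U')$ or $a(y,x)\ne\Phi(U',U)$. Let $S_0$ be the union of the parts that are not large. Then $|S_0|\le\Delta$, and $\Gamma-S_0$ has maximum degree at most $\Delta$.

\medskip\noindent\emph{Step 3: reducing $\Gamma$ to a matching.}
Greedily choose a maximal family of vertex-disjoint three-vertex paths in $\Gamma-S_0$. Suppose that it has at least $LM(3\Delta+1)$ members. Each path is joined by edges of $\Gamma$ to at most $3\Delta$ others, so we can select $LM$ paths with no edges of $\Gamma$ between them. Among these, some $L$ paths $y_ix_iz_i$ have their middle vertices $x_i$ in the same part. For $j\ne i$, the vertices $y_i,z_i$ are adjacent in $\Gamma$ to $x_i$ but not to $x_j$. So they separate $x_i$ from $x_j$, and we again have a ladder of length $L$.

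The family is therefore smaller. Let $S$ consist of $S_0$ and the vertices of the family. Then $|S|\le\Delta+3LM(3\Delta+1)$, and every component of $\Gamma-S$ has at most two vertices. Take these components and the singletons of $S$ as cells. Give each vertex of $S$ its own color. Color every other vertex by its part together with its arcs to and from $S$. The arcs between different cells now depend only on the colors, and there are at most $|S|+M4^{|S|}$ colors.
\end{proof}

\begin{theorem}\label{thm:algG}
Fix $L$, and let $\cD$ be a class of digraphs with no ladder of length $L$. Then $\cD$ is slow, and \texttt{G-DCST} on $\cD$ has a randomized polynomial algorithm with one-sided error. So does the problem of deciding whether some feasible tree has weight at most a given bound, for integer weights in unary.
\end{theorem}

\begin{proof}
Let $c$ be given by Lemma~\ref{lem:pattern}. A member of $\cD_N$ is determined by a $c$-pattern and the arcs inside its cells. There are at most $2^NN^{N/2}$ partitions into cells, as one sees by choosing the smaller element of each two-element cell and then its partner. Hence $|\cD_N|\le c^N2^{c^2}4^NN^{N/2}$, and $\cD$ is slow.

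Given an instance with $n\ge2$, compute a $c$-pattern of $D$, and try all vectors $t\in\{0,\dots,n-1\}^c$. Suppose that a tree $T$ has $t_i$ edges of color $i$ for every $i$, and meets a cell $P$ in the set $Z$. Then each $e\in Z$ satisfies
\[
|\dep(e)\cap T|=\sum_{i\in[c]}\Phi(i,\chi(e))\,t_i+\sum_{f\in Z}\bigl(a(f,e)-\Phi(\chi(f),\chi(e))\bigr).
\]
The right-hand side depends only on $t$, $Z$, and $e$. Allow $Z\subseteq P$ when it lies between $\ell(e)$ and $u(e)$ for every $e\in Z$. The empty set is allowed, and a tree with color counts $t$ is feasible exactly when it is admissible.

Give each edge $e$ the auxiliary weight $n^{\chi(e)-1}$. A spanning tree has $n-1$ edges, so its color counts are the base-$n$ digits of its auxiliary weight. By Lemma~\ref{lem:cells} and Theorem~\ref{thm:CGM}, we can test whether an admissible tree has auxiliary weight $\sum_it_in^{i-1}$. We accept if some test accepts. Since $c$ is constant, the number of tests and the auxiliary weights are polynomially bounded.

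For the weighted problem, first make the weights nonnegative by adding a constant, and adjust the bound. Then add $n^cw(e)$ to the auxiliary weight of each edge $e$. For every possible tree weight $\omega$ not exceeding the bound, run the tests with $n^c\omega$ added to the target.
\end{proof}

\section{The dichotomies}\label{sec:dich}

We can now state the two classifications.

\begin{theorem}\label{thm:dichA}
Let $\cD$ be a hereditary class of digraphs. If there is a weakly connected three-vertex digraph $H$ with $kH\in\cD$ for every $k$, then $\kappa$ is unbounded on $\cD$ and \texttt{A-DCST} on $\cD$ is $\NP$-complete, even for windmills. Otherwise, $\kappa$ is bounded on $\cD$ and \texttt{A-DCMST} on $\cD$ is solvable in deterministic polynomial time.
\end{theorem}

\begin{proof}
The first case follows from $\kappa(kH)=k$ and Theorem~\ref{thm:hardA}. For the second, note that pairwise unrelated triads are disjoint and have no arcs between them. There are finitely many three-vertex digraphs. So if $\kappa$ were unbounded, heredity would give $kH\in\cD$ for one weakly connected $H$ and all $k$. Thus $\kappa$ is bounded, and Theorem~\ref{thm:algA} applies.
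\end{proof}

\begin{theorem}\label{thm:dichG}
Let $\cD$ be a hereditary class of digraphs. If $\cD$ is slow, then \texttt{G-DCST} on $\cD$ has a randomized polynomial algorithm with one-sided error. Otherwise it is $\NP$-complete, even for windmills.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regular} and Theorem~\ref{thm:algG}, the class is slow exactly when its ladders have bounded length. Apply Theorem~\ref{thm:algG} or Theorem~\ref{thm:hardG} accordingly.
\end{proof}

The two borders are different. For example, transitive tournaments have $\kappa\le1$, and there are $N!$ of them on $[N]$. On this class \texttt{A-DCMST} is polynomial, while \texttt{G-DCST} is $\NP$-complete.

We finish with the role of randomness in Theorem~\ref{thm:dichG}. The \textsc{Exact Matching} problem~\cite{PY} asks whether a graph with some red edges has a perfect matching with exactly $r$ red edges. It has a randomized polynomial algorithm~\cite{MVV}. To our knowledge, no deterministic one is known for general graphs.

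\begin{theorem}
There is a slow hereditary class $\cD$ such that \textsc{Exact Matching} reduces in deterministic polynomial time to \texttt{G-DCST} on $\cD$.
\end{theorem}

\begin{proof}
Let $\cD$ consist of the digraphs in which deleting at most one vertex leaves only weak components with at most two vertices. This class is hereditary. Its members have $5$-patterns, so it is slow by the count in Theorem~\ref{thm:algG}.

Let $J$ be a graph with $s$ red edges. We may assume that $J$ has no isolated vertex and that $0\le r\le s$. Build a flower with one cycle for each $v\in V(J)$. This cycle has a copy $e_v$ of each edge $e$ incident with $v$, and two extra edges. In $D$, join the two copies of each edge of $J$ by opposite arcs, and do the same for the two extra edges of each cycle. Give all these edges the bounds $\ell=u=1$. Finally, add a pendant edge $z$ that depends on one copy of each red edge, with $\ell(z)=u(z)=s-r$.

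The two extra edges of a cycle must have equal values, so both are kept. The two copies of an edge of $J$ must have equal values too. Hence the spanning trees that satisfy the bounds of all edges other than $z$ correspond, through their dropped edges, to the perfect matchings of $J$. The bounds of $z$ hold exactly when the matching has $r$ red edges.
\end{proof}

\section{Conclusion}\label{sec:concl}

We classified the hereditary classes of dependency digraphs in two settings. With all-dependency constraints the deciding quantity is $\kappa$, and with arbitrary bounds it is the number of labeled members of the class. The first classification includes optimization with binary weights, while the second handles only unary weights.

\begin{question}
Does \texttt{G-DCMST} with binary weights have a randomized polynomial algorithm on every slow hereditary class?
\end{question}

The reduction of Theorem~\ref{thm:hardG} may use bounds that grow with the instance. It therefore does not classify the constant bounds also studied in~\cite{VCSS}.

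\begin{question}
For fixed positive integers $\ell\le u$, on which hereditary classes is \texttt{G-DCST} with these constant bounds solvable in polynomial time?
\end{question}

\end{document}
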